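# Beating the Unimodal Regret Constant in MmWave Codebook Selection via Capped Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing among millimeter-wave (mmWave) codebooks is a bandit problem with two kinds of structure. Throughput is unimodal in the beam resolution, and narrower beams give a stronger signal. Zhang, Basu, Shakkottai and Heath used the first property to obtain regret $(1+\epsilon_0)c_1\log T+O(1)$, where $c_1$ is the optimal constant for unimodal bandits. We show that the second property allows a smaller constant. Our algorithm makes at most one Dirichlet draw per slot and caps the tail of a wider codebook by the empirical tail of the leader. Its regret is at most $c_0\log T+O(1)$ for an explicit $c_0\le c_1$, and the ratio $c_1/c_0$ is unbounded even on the IEEE 802.11ad rate table. The constant $c_0$ is optimal among policies that confine their logarithmic exploration to the neighbors of the best codebook, and among all consistent policies under explicit conditions. The analysis covers continuous signal measurements and approximate orderings. With no ordering, it still removes the factor $1+\epsilon_0$.

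## KEYWORDS

millimeter-wave, unimodal bandit, stochastic dominance, Thompson sampling, regret lower bound

## 1 INTRODUCTION

A mmWave transmitter sweeps a codebook of beams before it sends data. Narrow beams raise the data rate, but sweeping them takes a larger part of the slot. Zhang et al. [1] model this trade-off as a multi-armed bandit with weighted multinomial rewards. Their main result, Theorem 11, concerns Unimodal Weighted Multinomial Thompson Sampling (UWMTS). It shows that only the two neighbors of the best codebook contribute to the logarithmic regret, each through the usual divergence $\mathcal K_{\inf}$. Constants of this form are the benchmark throughout the unimodal literature [5, 14, 16, 19].

The model of [1] contains more information than this bound uses. Its Assumption 2 orders the received signal strengths of the codebooks, and hence orders their entire rate distributions. The constrained algorithm of [1] retains only the resulting order of the means. The distinction matters because $\mathcal K_{\inf}$ pays for excluding the possibility that a wide codebook occasionally achieves a very high rate. If the best codebook is narrower and never achieves that rate, its own observations exclude this possibility at no cost.

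**Our contributions are as follows.**

(1) **Algorithm Design:** We propose Capped Unimodal Thompson Sampling (CUTS). A challenger draws Dirichlet weights for its observations and one additional weight, which is placed as favorably as the order permits. With $M+1$ rate levels this takes $O(M)$ operations. There is no rejection loop, which is the bottleneck of the constrained sampler in [1, Section 4.3.1].

(2) **Theoretical Results:** Theorem 5 lowers the leading constant of [1, Theorem 11] under the two structural assumptions of that paper, by a factor that can be arbitrarily large. Under unimodality alone, it replaces the factor $1+\epsilon_0$ by one that tends to 1 from below. Theorem 7 gives lower bounds. It shows that the improved term is always optimal, and that ordering only the means gives no improvement.

## 2 SYSTEM MODEL

The transmitter has $K\ge2$ codebooks, numbered from the widest beams to the narrowest. In slot $t$ it selects a codebook $I(t)$, sweeps it, and receives feedback on the best beam. It then transmits for the fraction $C_{I(t)}$ of the slot that remains. The coefficients are known and satisfy
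$$1\ge C_1>\dots>C_K>0.$$

The feedback lies in a known closed set $\mathcal X\subseteq[0,1]$ containing 0 and 1. Feedback $x$ supports the normalized rate $\varphi(x)$, where $\varphi:[0,1]\to[0,1]$ is known and nondecreasing, with $\varphi(1)=1$.

**Remark 1.** *The model of [1] is the case where $\mathcal X=\{r_0,\dots,r_M\}$ is the set of normalized rates and $\varphi(x)=x$. One may also take $x$ to be the rescaled received signal strength (RSS) and $\varphi$ to be the rate table.*

## 3 PROBLEM STATEMENT

### 3.1 Reward of codebooks and cumulative regret

All laws below are probability measures on $\mathcal X$. Codebook (arm) $k$ produces i.i.d. feedback with unknown law $p_k$, independently of the other arms. Put
$$m(q)=\int\varphi\,dq,\qquad \mu_k=C_k\,m(p_k).$$
Let $k^*$ be the best arm, $\mu^*=\mu_{k^*}$ and $\Delta_k=\mu^*-\mu_k$. If $N_k(T)$ counts the plays of arm $k$ in the first $T$ slots, the regret is
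$$R(T)=\sum_k\Delta_k\,\mathbb E N_k(T).$$

### 3.2 Structure among codebooks

Write $S_q(x)=q([x,1])$ for the tail of a law $q$, and abbreviate $S_k=S_{p_k}$.

**Assumption 2** (Order with tolerance $\rho$). *For a known $\rho\in[0,1]$, we have $S_k\le S_{k+1}+\rho$ for all $k<K$.*

Assumption 2 of [1] says that codebook $k$ never has a larger RSS than codebook $k+1$. It implies our assumption with $\rho=0$. If that comparison fails with probability at most $\rho$, our assumption holds with tolerance $\rho$. For $\rho=1$ it imposes nothing.

**Assumption 3** (Unimodal throughput). $\mu_1<\dots<\mu_{k^*}>\dots>\mu_K$.

Let $\mathcal M_\rho$ be the class of instances $p=(p_1,\dots,p_K)$ satisfying both assumptions. Theorem 11 of [1] concerns $\mathcal M_1$ with finite $\mathcal X$.

**Remark 4.** *The unimodality display in [1] has weak inequalities, but the guarantee for UWMTS requires the strict reading used in [16]. Suppose $\mu_1=\mu_2<\mu_3$, arm 1 is random, arm 2 is deterministic, and arm 3 can return zero. With probability $\Omega(T^{-1/2})$, the first reward of arm 3 is zero and the first $T$ running averages of arm 1 all exceed $\mu_1$. UWMTS then never returns to arm 3, so its regret is $\Omega(\sqrt T)$.*

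## 4 ALGORITHM AND REGRET GUARANTEES

### 4.1 Notations

Let $\mathcal N=\{k^*-1,k^*+1\}\cap\{1,\dots,K\}$. For the arms in $\mathcal N$, define
$$\begin{aligned}
\mathcal K^\rho_{k^*-1}&=\inf\{\mathrm{KL}(p_{k^*-1},q):\ C_{k^*-1}\,m(q)>\mu^*,\ \ S_q\le S_{k^*}+\rho\},\\
\mathcal K^\rho_{k^*+1}&=\inf\{\mathrm{KL}(p_{k^*+1},q):\ C_{k^*+1}\,m(q)>\mu^*\}.
\end{aligned}\tag{1}$$
A law satisfying the relevant constraints is called *admissible*. Our regret constant is
$$c_\rho=\sum_{k\in\mathcal N}\frac{\Delta_k}{\mathcal K_k^\rho}.\tag{2}$$

At $\rho=1$, the quantities in (1) are the divergences $\mathcal K_{\inf}$ of [1]. Thus $c_\rho\le c_1$, and [1, Theorem 11] reads $R(T)\le(1+\epsilon_0)c_1\log T+O(1)$.

Pinsker's inequality gives $\mathcal K_k^\rho>0$. The first infimum in (1) is finite, because $(1-\lambda)p_{k^*}+\lambda p_{k^*-1}$ is admissible for small $\lambda>0$. Using $(1-\lambda)\delta_1+\lambda p_{k^*+1}$ shows that the second is infinite only if $C_{k^*+1}\le\mu^*$. In that case its term in (2) is zero.

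We write $\hat p_k$ for the current empirical law of arm $k$, and $\hat\mu_k=C_km(\hat p_k)$. For measures, $q\ge W$ means that $q-W$ is a nonnegative measure.

### 4.2 Capped Unimodal Thompson Sampling

Given observations $x_1,\dots,x_n$ of an arm, draw
$$(w_0,w_1,\dots,w_n)\sim \mathrm{Dir}(1,\dots,1),\qquad W=\sum_{i=1}^n w_i\delta_{x_i}.\tag{3}$$
A law $q\ge W$ is a way of placing the remaining mass $w_0$. Non-parametric Thompson Sampling [13] puts this mass at the largest reward. CUTS places it subject to a cap on the tail.

The algorithm uses a nonincreasing sequence of margins $b_\ell\in(0,1)$ with
$$b_\ell\to0,\qquad \inf_{\ell\ge2}\,b_\ell(\log\ell)^{1/12}>0.\tag{4}$$

**Algorithm 1: Capped Unimodal Thompson Sampling**

*Input:* $(C_k)$, $\varphi$, $\rho$, an integer $\gamma\ge2$, and margins $(b_\ell)$.

Play each arm once and set all leader counters to zero. In each later slot:

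1. Let $L$ maximize $\hat\mu_k$, with ties broken by index. Increase the counter of $L$ by one and call its value $\ell$.
2. If $\gamma$ divides $\ell$, play $L$ and end the slot.
3. Choose a challenger $k\in\{L-1,L+1\}$ by a fair coin. If this arm does not exist, play $L$ and end the slot.
4. Set $G=S_{\hat p_L}+\rho+2b_\ell^3$ if $k=L-1$, and $G\equiv1$ if $k=L+1$.
5. Draw $W$ by (3) from the observations of arm $k$. Play $k$ if some law $q$ satisfies
$$q\ge W,\qquad S_q\le G,\qquad C_k\,m(q)>\hat\mu_L+b_\ell.\tag{5}$$
Otherwise play $L$.

Test (5) has a closed form. In the multinomial model, $w_0$ and the masses of $W$ form a single Dirichlet vector, whose parameters are 1 and the nonzero rate counts. Let $D_j=W([r_j,1])$. The challenger loses if $D_j>G(r_j)$ for some $j$. Otherwise the largest possible tail of $q-W$ is
$$V_j=\min\Big\{w_0,\ \min_{i\le j}\big(G(r_i)-D_i\big)\Big\},$$
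and the largest possible value of $m(q)$ is $\sum_{j=1}^M(r_j-r_{j-1})(D_j+V_j)$. This takes $O(M)$ operations. For general $\mathcal X$, the same formula applies with increments of $\varphi$, on the grid formed by 0, 1 and the observations of the two arms.

**Theorem 5.** *Let $\rho\in[0,1]$, $\gamma\ge2$, and let the margins satisfy (4). For every $p\in\mathcal M_\rho$ there is a finite constant $U$, independent of $T$, such that CUTS satisfies*
$$R(T)\le\frac{1}{1+b_T/5}\sum_{k\in\mathcal N}\frac{\Delta_k}{\mathcal K_k^\rho}\,\log T+U\qquad\text{for all }T\ge1.\tag{6}$$
*In particular, $R(T)\le c_\rho\log T+U$.*

*Proof.* See Appendix A. □

**Remark 6.** *If $c_\rho>0$, then (6) gives $R(T)-c_\rho\log T\to-\infty$. Any prescribed saving of order $o(\log T)$ is obtained by letting $b_\ell$ decrease slowly enough. Hence the case $\rho=1$ sharpens [1, Theorem 11] without any order assumption. This second-order saving is a pointwise effect, similar to Hodges' superefficiency, and $U$ is not uniform over instances. It therefore does not conflict with the second-order lower bound of [7], which assumes a uniform regret guarantee.*

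### 4.3 Lower bounds

A policy is *consistent* on a class if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every instance in the class.

**Theorem 7.** *In (a) and (b), let $p\in\mathcal M_\rho$ and let the policy be consistent on $\mathcal M_\rho$.*

*(a) If $k^*>1$, then $\liminf_T\mathbb EN_{k^*-1}(T)/\log T\ge1/\mathcal K^\rho_{k^*-1}$.*

*(b) We have $\liminf_T R(T)/\log T\ge c_\rho$ under any one of the following conditions:*

- *(i) $\mathbb EN_j(T)=o(\log T)$ at $p$ for all $j\ge k^*+2$;*
- *(ii) $\rho=1$;*
- *(iii) $\rho=0$, and $\mu_j-\mu_{j+1}>(2\mathcal K^0_{k^*+1})^{1/2}$ whenever $k^*+2\le j<K$.*

*(c) Suppose a policy is consistent on all unimodal instances with $m(p_1)\le\dots\le m(p_K)$. Then $\liminf_TR(T)/\log T\ge c_1$ at every $p\in\mathcal M_0$.*

*Proof.* See Appendix B. □

By (a), the term that CUTS improves cannot be improved further by any consistent policy. Condition (i) holds for UWMTS and CUTS, and for every policy when $k^*\ge K-1$. For $\rho=0$, condition (iii) is automatic when $k^*\ge K-2$. Outside the cases in (b), we do not claim optimality against policies that explore distant narrow codebooks at a logarithmic rate.

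By (c), ordering the means, as in equation (13) of [1], does not lower the unimodal constant. For Bernoulli feedback, the order of the means is the same as the order of the distributions. The gain at $\rho=0$ therefore needs at least three feedback levels.

## 5 EVALUATION OF THE CONSTANTS

We compare the constants analytically on the rate table of [1, Section 5.1], whose largest rate is 8085 Mbps. Let $K=2$. Suppose the wide codebook always supports 385 Mbps and the narrow one always supports 770 Mbps. Then
$$p_1=\delta_{1/21},\qquad p_2=\delta_{2/21}.$$
For $\kappa=C_2/C_1\in(1/2,1)$, this instance belongs to $\mathcal M_0$ and has $k^*=2$. An admissible law has mean above $2\kappa/21$, and $\mathrm{KL}(p_1,q)=-\log q(\{1/21\})$.

Without the cap, the cheapest alternative moves mass to 1. With the cap, mass can move no higher than $2/21$. Consequently
$$\mathcal K_1^1=\log\frac{20}{21-2\kappa},\qquad \mathcal K_1^0=\log\frac1{2-2\kappa}.$$

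| $\kappa$ | $\mathcal K^1_1$ | $\mathcal K^0_1$ | $c_1/c_0$ |
|---|---|---|---|
| 0.60 | 0.0101 | 0.223 | 22.2 |
| 0.75 | 0.0253 | 0.693 | 27.4 |
| 0.90 | 0.0408 | 1.609 | 39.4 |

The ratio tends to infinity as $\kappa\to1$. It compares actual asymptotic regrets. By Theorem 7(b)(ii), UWMTS and every other policy consistent on $\mathcal M_1$ incur at least $(c_1-o(1))\log T$ here, whereas CUTS incurs at most $c_0\log T+O(1)$.

The gain depends on the instance. There is none when an optimal alternative for $\mathcal K_{\inf}$ already respects the cap. We have not optimized $U$ and make no claim about short horizons.

## 6 RELATED WORK

**(1) Unimodal bandits:** Combes and Proutiere [5] identified the neighborhood constant and attained it with OSUB. Unimodal Thompson Sampling was proposed in [12], proved optimal for Bernoulli arms in [16], and extended to weighted multinomial arms in [1]. IMED-UB [14] treats exponential families. MINTS [19] attains the Gaussian neighborhood constant almost surely through a profile likelihood. These works constrain the means. Our leader counter, and the division of regret according to the leader, come from [5, 16].

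**(2) Ordered and general structures:** Constrained Thompson Sampling [9] and Joint Thompson Sampling [18] use ordered Bernoulli success probabilities for rate selection. The constrained sampler of [1] extends the former to ordered multinomial means. Graves and Lai [8] express the optimal regret of structured problems through an optimization program, and Theorem 7 applies their change-of-measure principle. OSSB [4] tracks that program for families parameterized by their means. DUSA [17] allows constraints on whole distributions, for finite reward sets and convex classes. Our classes are in general nonconvex and may be nonparametric, and CUTS solves no allocation program.

**(3) Dirichlet sampling:** The weights in (3) are those of Riou and Honda [13]. Comparing a randomized challenger with the leader's empirical mean follows Baudry, Saux and Maillard [3]. An unassigned Dirichlet mass, and the likelihood identity in Lemma 8(b), are familiar from Dempster's approach to multinomial inference [6]. Versions of Lemma 8(a) are known for half-spaces [15] and, with a polynomial factor, for convex sets [2]. Honda and Takemura [10] obtained a negative term of order $\log\log T$ for unstructured bandits. The new ingredients here are the capped test and its analysis in Lemmas 9–11.

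## 7 CONCLUSIONS

The order of signal strengths across codebooks lowers the regret below the unimodal benchmark, provided it is used as an order on distributions. One capped Dirichlet draw per slot attains the optimal exploration rate for the wider neighbor of the best codebook. Sharp bounds on the additive constant, and an evaluation on measured channels, remain to be obtained.

## A PROOF OF THEOREM 5

Lemmas 8(a) and 9 bound the probability that a worse challenger wins. Lemmas 8(b) and 10 show that the cap does not block a better challenger for long. Lemma 11 deduces that suboptimal arms lead for a finite expected time.

### A.1 Preliminaries

Put $\|q-q'\|=\sup_x|S_q(x)-S_{q'}(x)|$. Generate each arm's observations in advance, and let $\hat p_{k,n}$ be the empirical law of the first $n$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that
$$\mathbb P(\|\hat p_{k,n}-p_k\|>\varepsilon)\le2e^{-2n\varepsilon^2}.\tag{7}$$

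We have $m(q)=\int_0^1q\{\varphi>y\}\,dy$, and each integrand is a value or a right limit of $S_q$. Hence $m(q)-m(q')$ is a monotone linear functional of $S_q-S_{q'}$. In particular,
$$m(q)-m(q')\le\sup_x\big(S_q(x)-S_{q'}(x)\big).\tag{8}$$

For a single law $p$ and $u\in(0,1]$, let $Q_p(u)=\max\{x\in[0,1]:S_p(x)\ge u\}$. This point lies in the support of $p$, and
$$Q_p(u)\ge x\iff u\le S_p(x).$$
Thus $Q_p$ maps the uniform law to $p$.

Finally, $\mathrm{KL}(p,q)=-\int\log f\,dp$, where $f$ is the density of the part of $q$ that is absolutely continuous with respect to $p$.

**Lemma 8.** *Fix $x_1,\dots,x_n$ with empirical law $\hat p$, and draw $W$ by (3).*

*(a) If $\mathcal Q$ is a convex set of laws and $\mathrm{KL}(\hat p,q)\ge D$ on $\mathcal Q$, then*
$$\mathbb P(\exists q\in\mathcal Q:\ q\ge W)\le e^{-nD}.$$

*(b) Partition $\{1,\dots,n\}$ into groups of sizes $n_1,\dots,n_J\ge0$, and let $(a_j)$ be a probability vector. The probability that group $j$ has total weight at most $a_j$ for every $j$ equals $n!\prod_j a_j^{n_j}/n_j!$, where $0^0=1$.*

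*Proof.* The vector $(w_1,\dots,w_n)$ has density $n!$ on $\{w\ge0:\sum_iw_i\le1\}$. The event in (b) is a product of simplices with volumes $a_j^{n_j}/n_j!$, which proves (b).

The event in (a) is a convex set $A$ of weight vectors. Let $w\in A$ have witness $q$, and let $n_x$ be the multiplicity of an observed value $x$. The arithmetic–geometric mean inequality gives
$$\prod_i nw_i\le\prod_x\Big(\frac{n\,q(\{x\})}{n_x}\Big)^{n_x}=e^{-n\mathrm{KL}(\hat p,q)}\le e^{-nD}.$$
We may assume that $A$ has positive volume. A maximizer $w^*$ of $\prod_iw_i$ over the closure of $A$ then has positive coordinates. First-order optimality gives $\sum_iw_i/w_i^*\le n$ on $A$. So $A$ lies in a simplex of volume $\prod_i(nw_i^*)/n!\le e^{-nD}/n!$. □

### A.2 Challenges against the optimal codebook

The next lemma shows that the margin outweighs the errors in both empirical laws.

**Lemma 9.** *Let $k\in\mathcal N$ and $\mathcal K=\mathcal K_k^\rho<\infty$. The following holds for all sufficiently small $b>0$. Suppose that $\|p'-p_k\|\le b^5$ and $C_km(q)\ge\mu^*+b/2$. If $k=k^*-1$, suppose also that $S_q\le S_{k^*}+\rho+3b^3$. Then*
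$$\mathrm{KL}(p',q)\ge(1+b/5)\,\mathcal K.$$

*Proof.* Assume the divergence is finite. We turn $q$ into an admissible law in three steps.

*Step 1: pass from $p'$ to $p_k$.* Let $f$ be the density of the absolutely continuous part of $q$ with respect to $p'$. Put $h(u)=\min\{f(Q_{p'}(u)),b^{-2}\}$. Let $\nu'$ and $\nu$ be the images of $h(u)\,du$ under $Q_{p'}$ and $Q_{p_k}$, respectively.

Since $\nu'=\min(f,b^{-2})\,p'\le q$, the measure $q^\circ=q-\nu'+\nu$ is a law. Moreover,
$$|S_{q^\circ}(x)-S_q(x)|=\Big|\int_{S_{p'}(x)}^{S_k(x)}h(u)\,du\Big|\le b^3.$$
The density of $\nu$ with respect to $p_k$ is the conditional expectation of $h$ given $Q_{p_k}$. Using $q^\circ\ge\nu$, Jensen's inequality and $\log_+y\le y$, we get
$$\mathrm{KL}(p_k,q^\circ)\le-\int_0^1\log h\,du=\mathrm{KL}(p',q)+\int\log_+(b^2f)\,dp'\le\mathrm{KL}(p',q)+b^2.$$

*Step 2: restore the cap.* Move the highest $4b^3$ of the mass of $q^\circ$ to 0. The resulting law $\bar q$ has tail $(S_{q^\circ}-4b^3)_+$ on $(0,1]$. If $k=k^*-1$, it satisfies $S_{\bar q}\le S_{k^*}+\rho$.

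*Step 3: mix with $p_k$.* Put $\lambda=b/4$ and $q^\dagger=(1-\lambda)\bar q+\lambda p_k$. When $k=k^*-1$, this law still satisfies the cap, by Assumption 2. By (8),
$$C_km(q^\dagger)\ge\mu^*+b/2-5b^3-b/4>\mu^*$$
for small $b$. Hence $q^\dagger$ is admissible.

Let $f^\circ$ and $\bar f$ be the densities of the absolutely continuous parts of $q^\circ$ and $\bar q$ with respect to $p_k$. Then $\int(f^\circ-\bar f)_+\,dp_k\le4b^3$. The logarithm is concave, and it is $1/\lambda$-Lipschitz on $[\lambda,\infty)$. Therefore
$$-\log\big((1-\lambda)\bar f+\lambda\big)\le-(1-\lambda)\log f^\circ+(f^\circ-\bar f)_+/\lambda.$$
Integration gives
$$\mathcal K\le\mathrm{KL}(p_k,q^\dagger)\le(1-b/4)\,\mathrm{KL}(p',q)+17b^2.$$
Since $\mathcal K>0$, the claim follows for small $b$. □

### A.3 Challenges against a suboptimal leader

Represent the observations of arm $k$ as $x_i=Q_{p_k}(U_i)$, with $U_i$ i.i.d. uniform on $(0,1]$. Divide $(0,1]$ into the cells $((j-1)/J,j/J]$. Let $n_j$ count the points $U_1,\dots,U_n$ in cell $j$, and put
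$$P_n=\frac{n!\,J^{-n}}{\prod_jn_j!}.$$
This is the probability of the realized count vector. There are at most $(n+1)^J$ such vectors, so
$$P_n\ge J^{-n},\qquad \mathbb P(P_n<y)\le(n+1)^Jy\quad(y>0).\tag{9}$$

**Lemma 10.** *Let $\delta>0$ and $J\ge1/\delta$. Fix $U_1,\dots,U_n$ such that $m(\hat p_{k,n})\le m(p_k)-2\delta$. With probability at least $P_ne^{2n\delta^2}$ over the draw (3), there is a law $q\ge W$ with*
$$S_q\le S_k+1/J,\qquad m(q)\ge m(p_k)-2\delta.$$

*Proof.* Let $F$ be the empirical distribution function of the $U_i$. The tail of $\hat p_{k,n}$ is $F\circ S_k$, so (8) gives $\sup_u(u-F(u))\ge2\delta$. Rounding down to the grid, we find $s=j_0/J$ with $F(s)\le s-\delta$. In particular, $\delta\le s<1$.

Define $(a_j)$ by spreading mass $s-\delta$ equally over the first $j_0$ cells, and mass $1-s+\delta$ equally over the others. Then $a_1+\dots+a_j\in[j/J-\delta,\,j/J]$ for every $j$.

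By Lemma 8(b), the event that each cell $j$ receives weight at most $a_j$ has probability
$$P_n\Big(\frac{s-\delta}{s}\Big)^{nF(s)}\Big(\frac{1-s+\delta}{1-s}\Big)^{n(1-F(s))}\ge P_n\,e^{n\,\mathrm{kl}(s-\delta,s)}\ge P_n\,e^{2n\delta^2}.$$
Here $\mathrm{kl}$ is the Bernoulli divergence. The two inequalities use $F(s)\le s-\delta$ and Pinsker's inequality.

On this event, start from $\sum_iw_i\delta_{U_i}$ and add mass at the right endpoint of each cell $j$ until that cell has mass $a_j$. The resulting probability measure $\nu$ satisfies
$$u-\delta-1/J\le\nu((0,u])\le u+1/J.$$
Its image $q$ under $Q_{p_k}$ satisfies $q\ge W$ and $S_q(x)=\nu((0,S_k(x)])$. The tail bound follows, and (8) gives the mean bound. □

Call the slot in which the counter of $L$ reaches $\ell$ the *$\ell$-th visit* to $L$. At that visit, $L$ already has at least $1+\lfloor(\ell-1)/\gamma\rfloor\ge\ell/\gamma$ observations. Define
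$$E_L(\ell)=\big\{\|\hat p_{L,n}-p_L\|\le b_\ell^3\ \text{ for all }n\ge\ell/(2\gamma)\big\}.$$
By (7), its complement has probability $O(b_\ell^{-6}e^{-\ell b_\ell^6/\gamma})$. Condition (4) therefore gives
$$\sum_\ell\mathbb P(E_L(\ell)^c)<\infty.\tag{10}$$

**Lemma 11.** *For every $L\ne k^*$, the total number of visits to $L$ has finite expectation.*

*Proof.* By Assumption 3, $L$ has a neighbor $k$ with $\mu_k-\mu_L=4\delta>0$. We show that the probability of an $\ell$-th visit is summable in $\ell$. Take $\ell$ large and set
$$J=\lceil b_\ell^{-3}\rceil,\qquad \bar n=\lceil\log^2\ell\rceil,\qquad z=\frac{\log^4\ell}{\ell}.$$
Then $J\ge1/\delta$ and $J=O((\log\ell)^{1/4})$. Consider the events
$$\begin{aligned}
A_\ell&=\{m(\hat p_{k,n})>m(p_k)-2\delta\ \text{ for all }n\ge\bar n\},\\
B_\ell&=\{P_ne^{2n\delta^2}\ge z\ \text{ for all }1\le n\le\bar n\}.
\end{aligned}$$

Hoeffding's inequality gives $\mathbb P(A_\ell^c)=O(e^{-8\delta^2\log^2\ell})$, which is summable.

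By the first part of (9), the inequality in $B_\ell$ can fail only for $n>\log(1/z)/\log J$. The second part then gives
$$\begin{aligned}
\mathbb P(B_\ell^c)&\le z\,(\bar n+1)^{J+1}\exp\Big(-\frac{2\delta^2\log(1/z)}{\log J}\Big)\\
&\le\frac1\ell\exp\Big(O\big((\log\ell)^{1/4}\log\log\ell\big)-\frac{\delta^2\log\ell}{\log\log\ell}\Big).
\end{aligned}$$
This is eventually at most $1/(\ell\log^2\ell)$, so it is also summable.

Suppose that the $\ell$-th visit occurs and that $E_L(\ell)\cap A_\ell\cap B_\ell$ holds. At least $\ell/5$ of the visit numbers $i\in(\ell/2,\ell]$ are not multiples of $\gamma$. At each such visit:

- The threshold in (5) satisfies $\hat\mu_L+b_i\le\mu_L+\delta$, because $\ell$ is large.
- Since $L$ leads, $\hat\mu_k\le\mu_L+\delta$. As $C_k\le1$, this gives $m(\hat p_k)\le m(p_k)-3\delta$. By $A_\ell$, arm $k$ has fewer than $\bar n$ observations.
- If $k=L-1$, its cap satisfies $G\ge S_L+\rho+b_\ell^3\ge S_k+1/J$. If $k=L+1$, the cap imposes nothing.

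The law supplied by Lemma 10 has $C_km(q)\ge\mu_L+2\delta$, so it satisfies (5). By $B_\ell$ and the fair coin, the conditional probability of playing $k$, given the observed past, is at least $z/2$.

Call a slot *favorable* if arm $k$ has fewer than $\bar n$ observations and its conditional probability of being played is at least $z/2$. This property is determined by the observed past. Let $H_t$ count the favorable slots up to time $t$, and let $Y_t\le\bar n$ count the plays of $k$ in those slots. Since $1-(1-e^{-1})z/2\le e^{-z/4}$, the process $\exp(zH_t/4-Y_t)$ is a supermartingale. Hence
$$\mathbb P(H_\infty\ge\ell/5)\le\exp(\bar n-z\ell/20),$$
which is summable in $\ell$.

We have shown that an $\ell$-th visit implies $H_\infty\ge\ell/5$ or the failure of one of $E_L(\ell)$, $A_\ell$ and $B_\ell$. All four probabilities are summable. □

### A.4 Completing the proof

By Lemma 11, initialization and the slots with a suboptimal leader contribute $O(1)$ regret. When $k^*$ leads, only $k^*$ and the arms in $\mathcal N$ can be played.

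Fix a large constant $\ell_0$. Call the $\ell$-th visit to $k^*$ *accurate* if $\ell\ge\ell_0$ and $\|\hat p_{k^*}-p_{k^*}\|\le b_\ell^3$. By (10), the expected number of other visits is $O(1)$.

Fix $k\in\mathcal N$. At an accurate visit, every law satisfying the last two conditions of (5) has
$$C_km(q)>\mu^*+b_\ell/2.$$
If $k=k^*-1$, it also has $S_q\le S_{k^*}+\rho+3b_\ell^3$. When $\mathcal K_k^\rho=\infty$ we have $C_k\le\mu^*$, so no such law exists. Otherwise, for $T\ge2$, put
$$n_T=\Big\lceil\frac{\log T}{(1+b_T/5)\,\mathcal K_k^\rho}\Big\rceil.$$
Classify the plays of $k$ at accurate visits up to time $T$ by its current sample size $n$.

1. There are at most $n_T$ plays with $n<n_T$.

2. Consider plays with $n\ge n_T$ and $\|\hat p_{k,n}-p_k\|>b_T^5$. Each $n$ accounts for at most one play. By (7), their expected number is at most
$$\sum_{n\ge n_T}2e^{-2nb_T^{10}}=O\big(b_T^{-10}e^{-2n_Tb_T^{10}}\big)=O(1).$$
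The last step uses $b_T^{-10}=O((\log T)^{5/6})$ and $n_Tb_T^{10}=\Omega((\log T)^{1/6})$.

3. At every remaining accurate visit, $n\ge n_T$ and $\|\hat p_k-p_k\|\le b_T^5\le b_\ell^5$. The last two conditions of (5) define a convex set of laws. By Lemmas 9 and 8(a), the conditional probability of playing $k$ is at most
$$\exp\big(-n(1+b_\ell/5)\mathcal K_k^\rho\big)\le1/T.$$
These visits contribute at most one play in expectation.

Thus $\mathbb EN_k(T)\le n_T+O(1)$ for each neighbor with finite $\mathcal K^\rho_k$. Every other suboptimal arm is played $O(1)$ times in expectation. Multiplying by the gaps and summing proves (6). □

## B PROOF OF THEOREM 7

We use the standard change-of-measure inequality [7, 8]. Suppose a policy is consistent on a class containing $(p_j)$ and $(q_j)$, these instances have different unique optimal arms, and all $\mathrm{KL}(p_j,q_j)$ are finite. Then
$$\liminf_{T\to\infty}\frac{\sum_j\mathbb E_pN_j(T)\,\mathrm{KL}(p_j,q_j)}{\log T}\ge1.\tag{11}$$

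For two laws $p$ and $q$, let $p\vee q$ and $p\wedge q$ have tails $\max(S_p,S_q)$ and $\min(S_p,S_q)$.

**Lemma 12.** $\mathrm{KL}(p,p\vee q)\le\mathrm{KL}(p,q)$.

*Proof.* Let $I$ be an interval $[x,y)$ or $[x,1]$. The masses $(p\vee q)(I)$ and $(p\wedge q)(I)$ lie between $p(I)$ and $q(I)$, and their sum is $p(I)+q(I)$. Their product is therefore at least $p(I)q(I)$. On each finite partition into such intervals, it follows that
$$\mathrm{KL}(p,p\vee q)+\mathrm{KL}(p,p\wedge q)\le\mathrm{KL}(p,q).$$
Drop the second term and pass to the limit along dyadic partitions. □

**Part (a).** Let $q$ be admissible for arm $k^*-1$, with finite divergence. Replace $p_{k^*-1}$ by $p_{k^*-1}\vee q$. Its tail increases and stays below $S_{k^*}+\rho$, so Assumption 2 is preserved. The new instance is unimodal with peak $k^*-1$. Apply (11) and Lemma 12, and take the infimum over $q$.

**Part (b).** Put $a=k^*+1$. If $a>K$ or $\mathcal K_a^\rho=\infty$, part (a) suffices. Otherwise let $q$ be admissible for arm $a$, with $D=\mathrm{KL}(p_a,q)$ arbitrarily close to $\mathcal K_a^\rho$. We prove that
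$$\liminf_{T\to\infty}\frac{\sum_{j\ge a}\mathbb EN_j(T)}{\log T}\ge\frac1D.\tag{12}$$
Since $\Delta_j\ge\Delta_a$ for $j\ge a$, this and part (a) give the claim. In both constructions below, the arms $j<a$ are unchanged.

*Conditions (i) and (ii).* For $j\ge a$, let $q_j'$ have tail $\max\{S_j,\,S_q-(j-a)\rho\}$, and put $q_j=(1-\lambda)q_j'+\lambda p_j$. Choose $\lambda>0$ small enough that $C_am(q_a)>\mu^*$. These laws satisfy Assumption 2.

The tail increments
$$S_{q_j}-S_j=(1-\lambda)\big(S_q-(j-a)\rho-S_j\big)_+$$
are nonnegative, and they are nonincreasing in $j$ by Assumption 2. The same is then true of the reward increments $C_j(m(q_j)-m(p_j))$. Hence the new instance is strictly unimodal with peak $a$.

Lemma 12 and convexity give $\mathrm{KL}(p_a,q_a)\le D$. For $j>a$ we have $\mathrm{KL}(p_j,q_j)\le\log(1/\lambda)$, and this divergence is zero when $\rho=1$. Under either condition, (11) yields (12).

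*Condition (iii).* Because $S_{j-1}\le S_j$, the quantile coupling gives a Markov kernel $\Pi_j$ on $\mathcal X$ that never moves a point downward and satisfies $p_j=p_{j-1}\Pi_j$. On the exceptional null set of the coupling, take the kernel to be the identity. Define
$$q_a=p_a\vee q,\qquad q_j=q_{j-1}\Pi_j\quad(j>a).\tag{13}$$
This instance satisfies Assumption 2 with $\rho=0$. By Lemma 12 and data processing, $\mathrm{KL}(p_j,q_j)\le D$ for all $j\ge a$.

By Pinsker's inequality, each expected reward changes by at most $\sqrt{D/2}$. For $D$ close enough to $\mathcal K_a^0$, condition (iii) ensures that the rewards still decrease strictly from arm $a+1$ onward. They increase strictly up to arm $a$. If arms $a$ and $a+1$ tie, mix the instance slightly with $p$. This breaks the tie and preserves the other properties. The resulting instance belongs to $\mathcal M_0$ and has peak $a$ or $a+1$, so (11) yields (12).

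**Part (c).** If $k^*>1$, let $q$ be admissible for $\mathcal K^1_{k^*-1}$, with finite divergence. By mixing it with $p_{k^*-1}$, which does not increase the divergence, we may arrange that
$$\mu^*/C_{k^*-1}<m(q)\le m(p_{k^*}).$$
Replacing $p_{k^*-1}$ by $q$ preserves unimodality and the order of the means. Hence (11) gives the term $\Delta_{k^*-1}/\mathcal K^1_{k^*-1}$.

If $a\le K$ and $\mathcal K_a^1<\infty$, take $q$ and $D$ as in part (b), form the laws (13), and put $\theta=m(q_a)$. Every $q_j$ with $j\ge a$ has $m(q_j)\ge\theta$. Mix $q_j$ with $p_j$ so that its value of $m$ is exactly $\max\{m(p_j),\theta\}$. Its divergence from $p_j$ remains at most $D$.

Since $\theta>\mu^*/C_a>m(p_{k^*})$, the new instance has nondecreasing means. For $j\ge a$, its expected rewards are $\max\{\mu_j,C_j\theta\}$. These decrease strictly in $j$, and the first exceeds $\mu^*$. The instance is thus unimodal with peak $a$, and (11) again yields (12). Adding the two terms gives $c_1$. □
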